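\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\N}{{\bf N}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\D}{{\bf D}}
\newcommand{\X}{{\bf X}}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\U}{{\cal U}}
\newcommand{\Sch}{{\cal S}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Rel}{\mathit{Rel}}

\begin{document}

\title{Timed and Pushdown Timed Automata:\\
an Exact Binary Reachability Characterization\\
and Clock Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The clock values at the two ends of a run of a timed automaton, or of a
pushdown timed automaton (PTA), are known to be related by a formula of the
additive theory of reals and integers. We determine which relations occur.
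Our relations record the elapsed time and the initial and final values of the
observed clocks; any other clocks are hidden and start at zero. For every kind
of discrete storage, a relation occurs exactly when it satisfies an invariance
condition and finitely many bounded languages, read off from the relation, are
accepted with that storage. We give a similar characterization for timed
stacks. It is decidable whether a given formula defines the relation of a timed
automaton, and the least number of hidden clocks needed is computable, with no
bound assumed on states or constants. For PTAs, the first problem is Turing
equivalent to Ginsburg's problem on bounded context-free languages, and
Hilbert's tenth problem over the rationals reduces to the second. By recent
preprints on these two classical problems, both problems for PTAs are therefore
undecidable.
\end{abstract}

\section{Introduction}

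A timed automaton \cite{AD94} operates a finite set of dense clocks by
resetting them and by comparing them, or their differences, with integers. Its
binary reachability relates the clock values at the beginning of a run to those
at the end. Comon and Jurski \cite{CJ99} proved that this relation is definable
in the additive theory of reals and integers. Dang \cite{D03} obtained a
decidable description for pushdown timed automata (PTAs) and for timed machines
with several other kinds of storage, and used it to verify linear properties
that clock regions cannot express. Other treatments of timed automata appear in
\cite{Di02,KP05,QSW17,FQSW20}. Clemente and Lasota \cite{CL21} extended
definability to automata that keep clocks on the stack.

These results all lead from a machine to a formula, and many formulas do not
come from a machine. For instance, suppose that a run is to consist of several
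stages, whose integer durations are recorded in the final clock values. A PTA
can make two durations equal, but a timed automaton cannot. A PTA cannot make
three durations equal. There are also obstacles that no storage can overcome.
Let $x$ and $x'$ be the initial and final values of a clock, and let $T$ be the
elapsed time. The relation
\begin{equation}\label{acausal}
0<x<1\ \land\ T=1-x\ \land\ x'=T
\end{equation}
asks a machine to reset the clock at once, and then to stop when the clock
would have reached 1. Extra clocks do not help, because the value is erased
before it can be copied.

The binary reachability of a component is what a program that calls the
component can see of it. It is therefore natural to ask for a converse to the
results above. Which relations are binary reachability relations? Given a
specification in linear arithmetic, can we tell whether a timed automaton
implements it exactly? Does a given PTA need its stack, and how many clocks does
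it need?

Two obvious approaches fail. We can enumerate all automata and compare their
relations with the specification, but this never yields a negative answer. Even
with the number of clocks fixed, the states and the constants are unbounded, and
for timed languages the number of clocks indeed cannot be minimized
\cite{F06,T06}. We can also use Dang's pattern technique, which shows that
binary reachability is a union of classes, each given by integral parts and an
ordering of fractional parts. This condition is not sufficient, since
(\ref{acausal}) is such a union.

We replace a pattern by a coarser object, called a \emph{shape}, which omits
what a run has had no opportunity to read. The last resets of the observed
clocks divide a run into stages, and we count the integer time points in each
stage. If the counts are $n_1,\dots,n_m$, we form the word
$a_1^{n_1}\cdots a_m^{n_m}$. In this way a relation has one bounded language for
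each shape. Throughout, a relation includes the elapsed time (the clock $x_0$ of
\cite{D03}), and a machine may have hidden clocks that start at zero. We prove
the following.
\begin{itemize}
\item For every storage type, a relation belongs to a timed machine iff it
depends only on shapes and counts, and its bounded languages are accepted by
untimed automata with that storage. Thus the languages must be regular for timed
automata, context-free for PTAs, and semilinear for PTAs with reversal-bounded
counters. A variant characterizes the model of \cite{CL21}.
\item Given a formula and a number $h$, it is decidable whether the formula
defines the relation of a timed automaton with $h$ hidden clocks. In particular,
we can decide whether the stack of a PTA can be removed, and if so construct an
equivalent timed automaton with the fewest clocks.
\item Deciding whether a formula defines the relation of a PTA is Turing
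equivalent to Ginsburg's problem \cite{G66}, which asks whether a bounded
semilinear language is context-free. Hilbert's tenth problem over $\Q$ reduces
to deciding whether the single hidden clock of a given PTA can be dispensed
with.
\end{itemize}
Cadilhac \cite{C26} has reduced Hilbert's tenth problem over $\Q$ to Ginsburg's
problem, and the former is shown undecidable in \cite{O26} (see also
\cite{BB26}). Hence both problems for PTAs are undecidable. These three papers
are preprints, and we rely on them only for this last conclusion.

Several of our tools are borrowed. Orderings of fractional parts at both ends of
a run are due to Dang. Emitting a letter for each time unit after a last reset,
and then applying Parikh's theorem, is the method of \cite{QSW17,FQSW20,CL21};
we keep the order of the letters, which the Parikh image discards. Our
retimings are the time automorphisms used in \cite{BL12}. Resetting a clock at 1
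in order to preserve its fractional part is the wrapping technique (see
\cite{HKPV98}). The connection between rational solutions and bounded
context-free languages appears in \cite{C26}; we need a separation form of it,
which we prove directly. We know of no earlier exact characterization of these
relations, and of no earlier procedure that minimizes clocks with respect to
them.

Section \ref{prel} fixes the models. Section \ref{shapes} introduces shapes,
and Section \ref{sched} constructs a timed automaton that generates a given
shape. Section \ref{main} contains the characterizations. Sections \ref{minta}
and \ref{minpta} treat clock minimization without and with a stack, and Section
\ref{concl} lists what remains open.

\section{Preliminaries}\label{prel}

Let $\N=\{0,1,\dots\}$, and let $\D$ be the rationals or the reals. The
\emph{phase} of $t\in\D$ is $\fr t=t-\fl t$. A set is \emph{definable} if it is
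first-order definable in $(\D,\Z,+,<)$. The theory of this structure is
decidable, and its definable subsets of $\N^d$ are effectively semilinear
\cite{W99}.

We identify $n\in\N^d$ with the word $a_1^{n_1}\cdots a_d^{n_d}$, so that a
subset of $\N^d$ is also a language. A set is \emph{monadic} if it is a finite
union of products of progressions $c+p\N$, with $c,p\in\N$. A linear set
$c+\N p_1+\dots+\N p_r\subseteq\N^d$ is \emph{stratified} if each period $p_j$
has at most two nonzero coordinates, and no two periods have supports $\{i,i'\}$
and $\{j,j'\}$ with $i<j<i'<j'$. A finite union of such sets is
\emph{stratifiable}. \emph{Ginsburg's problem} is to decide whether a given
semilinear set is stratifiable.

\begin{lemma}\label{known}
Let $G\subseteq\N^d$.

(1). $G$ is regular iff it is monadic. For semilinear $G$ this is decidable
\cite{GS66a}.

(2). $G$ is context-free iff it is stratifiable \cite{GS66b,G66}.

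(3). $G$ is accepted by an automaton with reversal-bounded counters, with or
without a pushdown stack, iff it is semilinear. Both directions are effective
\cite{I78}.
\end{lemma}

A \emph{storage type} $\X$ consists of a set $W$ of contents, an initial content
$w_0$, a set of final contents, and a family of binary relations on $W$, called
operations, that includes the identity. Examples are no storage ($|W|=1$), a
pushdown stack that is empty at the beginning and at the end, and a supply of
reversal-bounded counters. An \emph{$\X$-automaton} is a nondeterministic finite
automaton, with $\varepsilon$-edges allowed, whose edges carry operations. Its
\emph{behavior} is the set of triples $(w,u,w')$ such that some path from an
initial to a final state reads $u$ and can transform $w$ into $w'$. It
\emph{accepts} $u$ if this holds for $w=w_0$ and some final $w'$.

An \emph{atomic constraint} has the form $x\#d$ or $x-y\#d$, where $x,y$ are
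clocks, $d\in\N$, and $\#$ is one of $<,\le,=,\ge,>$. A \emph{guard} is a
Boolean combination of atomic constraints. A \emph{timed $\X$-machine} $\A$ has
\emph{observed} clocks $x_1,\dots,x_k$ with $k\ge1$, \emph{hidden} clocks
$y_1,\dots,y_h$, finitely many states, some initial and some final, and finitely
many edges. Each edge has a guard, a set of clocks to reset, and an operation.
Without storage $\A$ is a timed automaton, and with a pushdown stack it is a
PTA.

A \emph{run} follows a nonempty path from an initial to a final state, taking
its edges at times $0=\tau_1\le\dots\le\tau_N=T$. The observed clocks start with
arbitrary nonnegative values $v\in\D^k$, and the hidden clocks start at 0.
Clocks grow at rate 1. The guard of an edge must hold when the edge is taken,
before its resets. If $v'$ gives the observed values after the last edge, then
$\xi=(v,T,v')$ is the \emph{observation} of the run. The \emph{binary
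reachability} $\Reach(\A)$ is the set of triples $(w,\xi,w')$ such that some run
has observation $\xi$ and can transform $w$ into $w'$. The run is
\emph{accepting} if it can transform $w_0$ into a final content. The \emph{clock
relation} $\Rel(\A)$ is the set of observations of accepting runs. Machines with
the same clock relation are \emph{equivalent}.

The model of \cite{D03} has state invariants, and lets time pass before the
first edge and after the last. Invariants can be moved into guards by splitting
states according to clock regions, and the two outer delays can be enclosed by
new edges. Conversely, one hidden clock with the invariant $y=0$ forbids the
outer delays. So the choice of convention matters only when hidden clocks are
counted.

A clock with value $x$ at time $t$ has \emph{stamp} $t-x$. An atomic constraint
compares with an integer the difference of two stamps, or of the current time
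and a stamp. A \emph{retiming} is an increasing bijection $\varphi$ of $\D$ with
$\varphi(0)=0$ and $\varphi(t+1)=\varphi(t)+1$. It preserves all such
comparisons. Hence applying $\varphi$ to the initial stamps and to the times of
all edges turns a run into a run along the same path. By linear interpolation,
any increasing map between finite subsets of $[0,1)\cap\D$ that sends 0 to 0
extends to a retiming.

\begin{lemma}\label{product}
Let $\A$ and $\B$ be timed automata with $k$ observed clocks and disjoint sets
of edges. One can construct a regular language $\A\otimes\B$ over their edges
with the following property. Paths $\pi$ of $\A$ and $\pi'$ of $\B$ have runs
with a common observation iff they are the two projections of a word in
$\A\otimes\B$.
\end{lemma}
\begin{proof}
Rename the clocks of $\B$ apart, writing $\bar x_i$ for its observed clocks, and
interleave the two automata. Add an opening edge and a closing edge that both
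test $x_i=\bar x_i$ for all $i$. With three more hidden clocks, check that each
component takes its first edge at time 0, and its last edge, into a final state,
at the time of the closing edge. The paths of a timed automaton that have a run
form an effectively regular set, by the region construction \cite{AD94} (see
\cite{BPDG98} for differences of clocks). Erase the opening and closing edges
from this set.
\qed
\end{proof}

\section{Shapes and Their Invariance}\label{shapes}

A triple $\xi=(v,T,v')$ of nonnegative values is \emph{legal} if, for each $i$,
either $v_i'\le T$ or $v_i'=v_i+T$. The observation of a run is legal. For a
legal $\xi$, put $I=\{i: v_i'\le T\}$ and
$$
e_i=\begin{cases}T-v_i'&\text{if } i\in I,\\ T&\text{otherwise,}\end{cases}
\qquad\qquad c_i=\ce{v_i}-v_i .
$$
If $x_i$ is reset during a run, then $i\in I$ and $e_i$ is the time of its last
reset. If $x_i$ is not reset, then $i\notin I$ unless $v_i=0$. The
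\emph{crossing time} $c_i$ is the first time at which $x_i$, if left alone, is
an integer. It is also the phase of the initial stamp $-v_i$.

The \emph{milestones} $0=t_0<\dots<t_m=T$ of $\xi$ are the distinct numbers
among $0,T,e_1,\dots,e_k$. The \emph{gap vector} of $\xi$ is $(n_1,\dots,n_m)$,
where $n_l=\fl{t_l}-\fl{t_{l-1}}$ is the number of integers in $(t_{l-1},t_l]$.

Fix $\theta\in\N$, and let $J=\{i: v_i\le\theta\text{ and }c_i\le e_i\}$.
Informally, these are the clocks whose initial phase can be read by a machine
with constants at most $\theta$. The \emph{$\theta$-shape} of $\xi$ consists of
\begin{itemize}
\item[(S1)] the truth values at $v$ of the atomic constraints with constants at
most $\theta$,
\item[(S2)] the sets $I$ and $J$,
\item[(S3)] the number $m$ and, for each $i$, the index $l$ with $e_i=t_l$,
\item[(S4)] the ordering, with ties, of $\fr{t_0},\dots,\fr{t_m}$ and the $c_j$
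with $j\in J$.
\end{itemize}
There are finitely many $\theta$-shapes. Each is a definable condition on $\xi$,
so we can list those that occur. We write $\xi\approx_\theta\hat\xi$ if $\xi$
and $\hat\xi$ are legal and have the same $\theta$-shape and the same gap
vector.

\begin{example}
Let $\theta=2$, $v=(0.7,\,1.2)$, $T=4.5$ and $v'=(2.2,\,4.1)$. Then $e_1=2.3$,
$e_2=0.4$, $c_1=0.3$ and $c_2=0.8$. The milestones are $0,0.4,2.3,4.5$, and the
gap vector is $(0,2,2)$. Clock $x_2$ is reset before its crossing time, so
$J=\{1\}$. The ordering (S4) is $\fr{t_0}<c_1=\fr{t_2}<\fr{t_1}<\fr{t_3}$. If we
change $v_2$ to $1.55$, then $c_2$ moves to the other side of $\fr T$. This
changes the pattern of \cite{D03}, but not the shape.
\qed
\end{example}

The next lemma says when a run cannot notice a change of initial values.

\begin{lemma}\label{blind}
Consider a run from $v$ of a machine with constants at most $\theta$. Let $s_i$
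be the time of the first reset of $x_i$, or $T$ if there is none. Let $\hat v$,
with crossing times $\hat c_i$, agree with $v$ on (S1). Suppose that, for each
$i$,
$$v_i=\hat v_i,\quad\text{or}\quad v_i>\theta,\quad\text{or}\quad
s_i<\min(c_i,\hat c_i).$$
Then the same edges, taken at the same times, form a run from $\hat v$.
\end{lemma}
\begin{proof}
Consider an atomic constraint at some edge. Call an observed clock old if no
earlier edge has reset it. If the constraint has no old clock, nothing changes.
If it has two, it tests an initial difference, and (S1) applies. Otherwise it
has one old clock $x_i$, and it compares $v_i+s$ or $-(v_i+s)$ with a constant,
where $s\in[0,s_i]$ is the current time or the stamp of the other clock. The
case $v_i=\hat v_i$ is clear. If $v_i>\theta$, then $v_i+s$ and $\hat v_i+s$
both exceed $\theta$. In the remaining case $\ce{v_i}=\ce{\hat v_i}$ by (S1),
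and both sums lie strictly between $\ce{v_i}-1$ and $\ce{v_i}$.
\qed
\end{proof}

\begin{lemma}\label{invariance}
Suppose that a path with constants at most $\theta$ has a run with observation
$\xi$, and that $\xi\approx_\theta\hat\xi$. Then the path has a run with
observation $\hat\xi$.
\end{lemma}
\begin{proof}
Apply to the run a retiming that takes the numbers listed in (S4) for $\xi$ to
those for $\hat\xi$. Retimings preserve shapes and gap vectors. The gap vector
fixes the integral parts of the milestones, and (S1) fixes $\ce{v_j}$ for
$j\in J$. So we may now assume that $\xi$ and $\hat\xi$ have the same
milestones, and that $v_j=\hat v_j$ for $j\in J$.

Let $i\notin J$ with $v_i\le\theta$. Then $e_i<\min(c_i,\hat c_i)$. In
particular $v_i\ne0$, so $e_i$ is the time of the last reset of $x_i$, or $T$ if
there is none. Hence $s_i\le e_i$, and Lemma \ref{blind} gives a run from
$\hat v$. A clock that is reset in this run ends with value $T-e_i$, as
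$\hat\xi$ requires. A clock that is not reset ends with value $\hat v_i+T$. This
is also as required, since then either $i\notin I$, or $v_i=\hat v_i=e_i=0$.
\qed
\end{proof}

\section{The Scheduler of a Shape}\label{sched}

Lemma \ref{invariance} shows that a machine controls nothing beyond the shape
and the gap vector. We now show that it can control both. An edge of a timed
automaton may be labeled with an output letter.

\begin{lemma}\label{scheduler}
For each $\theta$-shape $\sigma$, one can construct a timed automaton
$\Sch_\sigma$ with at most $2k+2$ hidden clocks whose observations are exactly
the legal triples of shape $\sigma$. Every run of $\Sch_\sigma$ outputs the gap
vector of its observation. The first and last edges of a run have no output.
\end{lemma}
\begin{proof}
Let $P_0<\dots<P_r$ be the classes of the ordering (S4). There are at most
$(k+2)+k$ of them, and $P_0$ contains $\fr{t_0}$. We use one hidden clock $z_j$
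for each $P_j$. When $v_i\le\theta$, write $d_i$ for $\ce{v_i}$, which is fixed
by (S1).

The automaton \emph{visits} the classes in the cyclic order
$P_0,\dots,P_r,P_0,\dots$. A visit to $P_j$ is one edge, and it resets $z_j$.
The first visit to $P_0$ tests (S1). The first visit to $P_j$, for $j>0$, tests
$z_{j-1}>0\land z_0<1$. Every later visit to $P_j$ tests $z_j=1$. Thus the first
round chooses phases $0=f_0<f_1<\dots<1$, and $P_j$ is visited at the times
$f_j,1+f_j,2+f_j,\dots$. The visits have three further tasks.
\begin{itemize}
\item[(a)] For $i\in J$, the first visit to the class of $c_i$ tests $x_i=d_i$.
\item[(b)] The first edge \emph{declares} $t_0$. If $t_{l-1}$ is the last
milestone declared, a later visit to the class of $\fr{t_l}$ may declare $t_l$.
The edge that declares $t_l$ deals with every $i$ for which (S3) says $e_i=t_l$.
If $i\in J$, the edge is allowed only if the class of $c_i$ has been visited,
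possibly by this edge. If $i\notin J$ and $v_i\le\theta$, it tests $x_i<d_i$. If
$i\in I$, it resets $x_i$.
\item[(c)] Every visit to $P_0$ except the first outputs $a_l$, where $t_{l-1}$
is the last milestone declared by an earlier edge.
\end{itemize}
After a visit to $P_j$ has declared $t_m$, a closing edge with guard $z_j=0$
enters the final state. All the bookkeeping fits in the finite control.

Consider a run. No edge resets $x_i$ before the one that deals with $i$. If
$\sigma$ says $i\notin I$, then (S1) says $v_i>0$, so indeed $v'_i>T$. Hence the
declared times are the milestones of the observation, and $I$ and (S3) are as in
$\sigma$. For $i\in J$, tasks (a) and (b) show that $c_i$ is the phase chosen
for its class and that $c_i\le e_i$. For the other $i$ with $v_i\le\theta$, the
test in (b) says $e_i<c_i$. So $J$ and (S4) are as in $\sigma$. By (c), the run
outputs one $a_l$ for each integer in $(t_{l-1},t_l]$.

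Conversely, given a legal triple of shape $\sigma$, choose its phases for the
$f_j$ and declare its milestones when they occur. All the tests succeed.
\qed
\end{proof}

Let $R$ be a set of triples $(w,\xi,w')$. We call $R$ \emph{$\theta$-invariant}
if every $\xi$ in it is legal, and membership is preserved when $\xi$ is
replaced by any $\hat\xi\approx_\theta\xi$. For a $\theta$-shape $\sigma$, the
\emph{$\theta$-slice} $R_\sigma$ is the set of $(w,n,w')$ such that
$(w,\xi,w')\in R$ for some $\xi$ with shape $\sigma$ and gap vector $n$. The
same definitions, without $w$ and $w'$, apply to sets of observations. The
slices are then subsets of $\N^m$.

\begin{lemma}\label{slices}
Given a timed $\X$-machine $\A$, any $\theta$, and a $\theta$-shape $\sigma$,
one can construct an $\X$-automaton with behavior $\Reach(\A)_\sigma$. It
accepts $\Rel(\A)_\sigma$.
\end{lemma}
\begin{proof}
Ignore the storage of $\A$, and take a finite automaton for
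$\A\otimes\Sch_\sigma$. Replace each letter that is an edge of $\A$ by
$\varepsilon$ with the operation of that edge. Replace each letter that is an
edge of $\Sch_\sigma$ by its output with the identity operation. Lemmas
\ref{product} and \ref{scheduler} give the claim.
\qed
\end{proof}

\section{An Exact Binary Reachability Characterization}\label{main}

\subsection{Discrete Storage}

\begin{theorem}\label{char}
Let $\X$ be a storage type, and let $R$ be a set of triples $(w,\xi,w')$ over
$k$ observed clocks. The following are equivalent.

(1). $R=\Reach(\A)$ for some timed $\X$-machine $\A$.

(2). For some $\theta$, $R$ is $\theta$-invariant and each of its
$\theta$-slices is the behavior of an $\X$-automaton.

(3). $R=\Reach(\A)$ for some timed $\X$-machine $\A$ with at most $2k+2$ hidden
clocks.

\noindent In (2), any $\theta$ for which $R$ is invariant may be used. The same
holds for clock relations, with accepted languages in place of behaviors. All
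the translations are effective.
\end{theorem}
\begin{proof}
Assume (1). Lemma \ref{invariance} keeps the path, and hence the storage
operations, so $R$ is invariant for any $\theta$ that bounds the constants of
$\A$. Lemma \ref{slices} provides the automata, for every $\theta$.

Assume (2), and let $M_\sigma$ be an automaton for $R_\sigma$. Form the product
of $\Sch_\sigma$ and $M_\sigma$ in which an edge of $\Sch_\sigma$ with output
$a$ is taken together with an $a$-edge of $M_\sigma$. The $\varepsilon$-edges of
$M_\sigma$ may be taken at any time between the first and the last edge of
$\Sch_\sigma$. The last edge requires $M_\sigma$ to be in a final state. By Lemma
\ref{scheduler}, the binary reachability of the product consists of the
$(w,\xi,w')$ such that $\xi$ has shape $\sigma$ and its gap vector $n$ satisfies
$(w,n,w')\in R_\sigma$. By invariance, this is the part of $R$ with shape
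$\sigma$. The disjoint union of the products, sharing their clocks, proves (3).
Clearly (3) implies (1). The proof for clock relations is identical.
\qed
\end{proof}

Together with Lemma \ref{known}, this yields descriptions that mention no
machine.

\begin{theorem}\label{three}
Allow any number of hidden clocks. A set $R$ of observations is the clock
relation of

(1). a timed automaton iff, for some $\theta$, it is $\theta$-invariant and its
$\theta$-slices are monadic;

(2). a PTA iff, for some $\theta$, it is $\theta$-invariant and its
$\theta$-slices are stratifiable;

(3). a timed machine with reversal-bounded counters, with or without a stack,
iff it is definable and $\theta$-invariant for some $\theta$.

\noindent The class in (1) is effectively closed under union, intersection, and
complement relative to the legal triples.
\end{theorem}
\begin{proof}
For (3), note that a $\theta$-invariant set is definable iff its slices are
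semilinear. For the last claim, the set of all legal triples is the clock
relation of the union of the $\Sch_\sigma$. Choose $\theta$ above the constants
of all the automata involved. Boolean operations on $\theta$-invariant sets act
slice by slice, and they preserve regularity.
\qed
\end{proof}

\begin{example}\label{RG}
For $G\subseteq\N^k$, let $R_G$ consist of the triples with $v=0$,
$I=\{1,\dots,k\}$, $e_i=\sum_{j\le i}(n_j+1)$ and $T=e_k$, where $n\in G$. This
set is $0$-invariant. One slice is $G+(1,\dots,1)$, and the others are empty.
Adding $(1,\dots,1)$ does not affect regularity or context-freeness. So $R_G$
belongs to a timed automaton iff $G$ is monadic, and to a PTA iff $G$ is
stratifiable. The diagonals of $\N^2$ and $\N^3$ separate the three classes.
Relation (\ref{acausal}) is not invariant for any $\theta$, since
$J=\emptyset$ and $T$ can be changed within $(0,1)$ independently of $x$.
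\qed
\end{example}

\begin{theorem}\label{decide}
Let a set $R$ of observations be given by a formula over $(\D,\Z,+,<)$.

(1). It is decidable whether $R$ is the clock relation of a timed automaton, and
whether it is the clock relation of a PTA with reversal-bounded counters. A
machine can be constructed when there is one.

(2). Deciding whether $R$ is the clock relation of a PTA is Turing equivalent to
Ginsburg's problem.
\end{theorem}
\begin{proof}
The relation $\xi\approx_\theta\hat\xi$ is definable with $\theta$ as a
variable. For (S1), quantify over the integer constants $d\le\theta$; the other
conditions are Boolean combinations of comparisons involving integral parts. So
we can decide whether $R$ is invariant for some $\theta$. If it is not, all the
answers are negative. Otherwise find such a $\theta$ and compute the slices,
which are semilinear. By Theorem \ref{char}, this $\theta$ suffices. For
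counters there is nothing more to test. For timed automata we apply Lemma
\ref{known}(1), and find finite automata for the slices by enumeration. For PTAs
we have finitely many instances of Ginsburg's problem. The reduction in the
other direction is $G\mapsto R_G$.
\qed
\end{proof}

Solvability of polynomial equations in $\Q$ reduces to Ginsburg's problem
\cite{C26} and is undecidable \cite{O26}. Given these results, the problem in
(2) is undecidable, although the class of PTAs lies between two classes for
which the problem is decidable.

\subsection{Timed Stacks}

The \emph{timed pushdown automata} (TPDAs) of \cite{CL21} are not covered by
Theorem \ref{char}, because their storage changes with time. Here $\D=\Q$.
Constraints may also compare $\fl x$ or $\fl x-\fl y$ with a constant, test
these terms modulo a constant, and test $\fr x=0$ or $\fr x\le\fr y$. Every
stack symbol carries a fixed number $\ell$ of clocks. Their values are chosen
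nondeterministically at the push, grow with time, and are tested at the pop. The
constraint of a push or a pop may involve both the clocks of that symbol and the
ordinary clocks. The clock relation is defined as before, from empty stack to
empty stack. We use the fact that the untimed language of a TPDA with input
letters is context-free \cite[Corollary 2]{CL21}.

A TPDA can copy a clock to the stack at once, so it can read every initial
phase. Define the \emph{full $(\theta,p)$-shape} like the $\theta$-shape, but
with $J=\{1,\dots,k\}$ and with the residues of the $\ce{v_i}$ modulo $p$ added.

\begin{theorem}\label{tpda}
A set of rational observations is the clock relation of a TPDA with hidden
clocks iff, for some $\theta$ and $p\ge1$, it is invariant and has stratifiable
slices with respect to full $(\theta,p)$-shapes.
\end{theorem}
\begin{proof}
For a full shape $\sigma$, we describe a monitor. At time 0 it tests the
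conditions of $\sigma$ on $v$, and pushes a bottom symbol with copies $\bar x_i$
of the $x_i$. It declares milestones $t_0,\dots,t_m$, resetting a hidden clock
$z_l$ at $t_l$. It resets another hidden clock $u$ whenever $u=1$, with the
output prescribed in (c) above, and it declares milestones only when $u<1$. At
$t_m$ it pops the bottom symbol, and tests that $z_0>\dots>z_m$, that $x_i=z_l$
if $i\in I$ and $e_i=t_l$, and that $x_i=\bar x_i$ if $i\notin I$. It also tests
(S4), which is determined by the ordering of the fractional parts of the $z_l$
and the $\bar x_i$. So the monitor admits exactly the observations of full shape
$\sigma$, and it outputs their gap vectors.

For sufficiency, let the monitor reset $x_i$ at $e_i$ for $i\in I$, and feed its
output to a pushdown automaton for the slice, working above the bottom symbol.
Take the union over $\sigma$.

For necessity, run a given TPDA $\A$ above the bottom symbol, synchronized with
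the monitor at both ends as in Lemma \ref{product}. Precede this by a silent
stage that produces an arbitrary $v$ by delays and resets, and then resets the
hidden clocks. The untimed language of the result is the slice, which is thus
context-free.

It remains to prove invariance. Let the constants of $\A$ be below $M$ in
absolute value, let its moduli divide $p$, and put $\theta=(\ell+1)(M+1+p)$.
Call two lengths \emph{alike} if they are equal, or if both exceed $M+1$ and
they differ by a multiple of $p$. Take two sorted lists of stamps, each ending
with the current time, in which corresponding consecutive differences are alike.
The two lists satisfy the same constraints of $\A$. Retimings also preserve
these constraints.

Let $\xi\in\Rel(\A)$ and $\hat\xi$ have the same full shape and gap vector.
After a retiming, they have the same milestones and crossing times. Sort the
initial stamps of each, together with 0. The orders agree, and corresponding
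intervals either have equal lengths, or have lengths above $\theta$ that differ
by a multiple of $p$. Keep the times of all edges, and adjust the stamps of each
pushed symbol separately. Nonnegative stamps stay. Stamps below the whole list
move with its least element. Stamps in an interval of unchanged length move with
that interval. Any other interval is cut by the stamps of the symbol into at
most $\ell+1$ parts, at least one of which exceeds $M+1$. Shorten each part
exceeding $M+1$ by a multiple of $p$, so that its length lies in
$(M+1,M+1+p]$. The total is now at most $\theta$. Lengthen one of these parts by
a multiple of $p$ to obtain the required total. All the new parts are alike to
the old ones. Since a constraint involves at most one stack symbol, we obtain a
run with observation $\hat\xi$.
\qed
\end{proof}

When $v=0$, full shapes and shapes carry the same information. So the part of a
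TPDA's clock relation with $v=0$ is the clock relation of an ordinary PTA.

\section{Clock Minimization for Timed Automata}\label{minta}

Theorem \ref{char} never needs more than $2k+2$ hidden clocks. We first show
that a number linear in $k$ can be necessary. For an observed clock $x$, write
$c(x)$ and $e(x)$ for the corresponding $c_i$ and $e_i$.

\begin{lemma}\label{carrier}
Let $p$ and $x$ be observed clocks of a timed $\X$-machine $\A$. Suppose that,
throughout $\Rel(\A)$, the initial values are distinct and lie in $(0,1)$, all
observed clocks are reset, $e(p)<1$, and $e(x)=1+c(p)$. Then, in every accepting
run, some clock is reset at time $c(p)$ and at no time in $(c(p),1]$.
\end{lemma}
\begin{proof}
Look at the stamps of all clocks after the edges taken at times up to 1. Suppose
that none has phase $c(p)$. Choose a retiming that fixes these stamps and moves
$c(p)$, and apply it only to the times of the later edges. The result is an
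accepting run with the same initial values and with $e(x)\ne1+c(p)$, a
contradiction. So some stamp has phase $c(p)$. It is not an initial stamp,
because only $p$ starts with this phase, and $p$ has been reset. Hence it lies
in $[0,1]$ and equals $c(p)$.
\qed
\end{proof}

We say that such a clock \emph{carries} $c(p)$.

\begin{example}\label{swap}
Take observed clocks $p_1,\dots,p_n,z_1,\dots,z_n$ with initial values in
$(0,1)$ and $c(p_1)<\dots<c(p_n)<c(z_1)<\dots<c(z_n)$. Require that all are
reset, with $e(p_j)=c(z_j)$, $e(z_j)=1+c(p_j)$ and $T=e(z_n)$. A timed automaton
with $n$ hidden clocks does this by resetting $y_j$ when $p_j=1$, $p_j$ when
$z_j=1$, and $z_j$ when $y_j=1$. No storage makes fewer hidden clocks suffice.
By Lemma \ref{carrier}, a run has $n$ distinct carriers. None is a $p_j$, which
is reset at $c(z_j)$. None is a $z_j$, since Lemma \ref{blind} would then let us
change $c(z_j)$ slightly without changing $e(p_j)$.
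\qed
\end{example}

For the rest of this section, fix the clock relation $R$ of a timed automaton, a
$\theta\ge1$ for which it is invariant, and a number $h$. Put $K=k\theta+1$. We
want to know whether $h$ hidden clocks suffice for $R$. The difficulty is that
large constants may take the place of clocks. After its last reset an observed
clock cannot be wrapped, but its phase can still be read until its value passes
the largest constant. We describe paths with arbitrary constants over one finite
alphabet, and charge a cost for keeping such a phase readable.

A \emph{letter} is a triple $(g,r,z)$. Here $g$ is a satisfiable guard over
$x_1,\dots,x_k,y_1,\dots,y_h$ with constants at most $K$, taken up to logical
equivalence, $r$ is a set of these clocks, and $z\subseteq r$ is a set of
observed clocks whose resets are called \emph{silent}. For each $x_i\in z$, the
guard must imply $x_i=d$ for some integer $d\le K$. A \emph{code} is a nonempty
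word of letters, and its \emph{cost} is its number of silent resets. Guards are
evaluated on \emph{working values}, which are set to 0 by all resets. The
observation is computed as if the silent resets had not occurred.

Formally, let $\U$ be the following timed automaton with hidden clocks
$y_1,\dots,y_h$ and $u_1,\dots,u_k$. A state is the set $F$ of observed clocks
that have occurred in some $r$ so far. The empty set is initial, and all states
are final. From $F$ there is one edge for each letter $(g,r,z)$. Its guard is
$g$ with $u_i$ in place of each $x_i\in F$. It resets the clocks in
$r\setminus z$ and the $u_i$ with $x_i\in r$. Codes correspond one-to-one to the
nonempty paths of $\U$ from its initial state. Let $[\omega]$ be the set of
observations of the runs along $\omega$. The code is \emph{safe} if
$[\omega]\subseteq R$.

\begin{lemma}\label{safe}
The safe codes form an effectively regular set.
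\end{lemma}
\begin{proof}
By Theorem \ref{three}, the legal triples outside $R$ form the clock relation of
a timed automaton $\B$. The unsafe codes are the first projections of the words
in $\U\otimes\B$.
\qed
\end{proof}

\begin{lemma}\label{cost}
$R$ is the clock relation of a timed automaton with $h$ hidden clocks iff there
is a $B\in\N$ such that every $\xi\in R$ lies in $[\omega]$ for some safe code
$\omega$ of cost at most $B$.
\end{lemma}
\begin{proof}
($\Leftarrow$). The automaton guesses a code letter by letter, and checks in its
finite control that the code is safe and has cost at most $B$. It also stores
integers $o_i\le BK$, initially 0, such that the working value of $x_i$ is
$x_i-o_i$. For a letter $(g,r,z)$, it tests $g$ with $x_i-o_i$ in place of
$x_i$, and resets $r\setminus z$. A silent reset at working value $d$ adds $d$
to $o_i$, and an ordinary reset sets $o_i$ to 0. The clock relation is the union
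of the $[\omega]$ over the safe codes of cost at most $B$, which is $R$.

($\Rightarrow$). Let $\A$ have $h$ hidden clocks, clock relation $R$, and
constants at most $C$, where $C\ge K$. Given $\xi=(v,T,v')\in R$, we build a
safe code for it of cost at most $k(C+1)$, in two steps.

\emph{Step 1: removing tests of large initial values.} Sort the numbers
$0,v_1,\dots,v_k$, and cut the list wherever two neighbors differ by more than
$\theta$. Number the resulting clusters $0,1,\dots$ from below, and let
$\kappa_i$ be the number of the cluster of $v_i$. Each cluster has diameter at
most $k\theta$. Call $x_i$ \emph{low} if $\kappa_i=0$. At a given place on a
path, call a clock \emph{active} if it is hidden, low, or already reset. Let
$\gamma$ be the conjunction of all atomic constraints with constants at most $K$
that hold at $v$. It fixes the clusters, and it fixes the floor and the ceiling
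of every difference within a cluster.

For a valuation $u$ satisfying $\gamma$, put $u_i^+=u_i+C\kappa_i$. All these
$u^+$ satisfy the same atomic constraints with constants at most $C$, and give
values above $C$ to the clocks that are not low. For a legal $\zeta$ starting
with $u$, let $\zeta^+$ be obtained by adding $C\kappa_i$ to the initial value
of each $x_i$, and also to its final value if $i\notin I$. Then
$\zeta^+\approx_\theta\zeta$.

In particular $\xi^+\in R$, so $\xi^+$ is the observation of a run along a path
$\pi$ of $\A$. An atomic constraint on $\pi$ that involves an inactive clock
tests either an initial difference or a quantity of fixed sign and absolute
value above $C$. So it has the same truth value for all $u^+$ and all choices of
times. Replace every such constraint by its truth value, add $\gamma$ to the
first guard, and call the resulting path $\pi_1$. Active clocks have the same
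values from $u$ as from $u^+$. Hence, for $u$ satisfying $\gamma$, a sequence of
times gives a run of $\pi_1$ from $u$ iff it gives a run of $\pi$ from $u^+$. If
the first run has observation $\zeta$, the second has observation $\zeta^+$.
Therefore all observations of $\pi_1$ lie in $R$, and $\pi_1$ has a run $\rho$
with observation $\xi$.

\emph{Step 2: wrapping.} Between consecutive edges of $\rho$, taken at times
$\tau$ and $\tau'$, we insert new edges called \emph{wraps}, in chronological
order. Insert a wrap of $x$ at each time in $(\tau,\tau']$ at which the active
clock $x$ has an integer value in $\rho$. The wrap tests that the working value
of $x$ is the integer it currently is, and resets $x$. This integer is 1, except
that the first wrap of a low clock may test $\fl{v_i}+1\le K$. There is one
special rule. If $x$ is observed and no later edge of $\pi_1$ resets it, we wrap
it only at values up to $C+1$, and these wraps are silent. All other resets are
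ordinary. Finally, replace the guard of each original edge by the conjunction of
all constraints $x\#d$, with $x$ active and $d\le K$, that hold there for the
working values in $\rho$. Keep $\gamma$ on the first edge.

We obtain a code $\omega$ of cost at most $k(C+1)$, and $\rho$ with its wraps is
a run of $\omega$. An ordinary wrap of an observed clock is followed by an
original reset of that clock. So wraps do not affect observations, and
$\xi\in[\omega]$.

To prove that $\omega$ is safe, take any run of $\omega$ and delete its wraps.
We check that the guards of $\pi_1$ hold. The value of a clock is now its
working value plus an integer offset that depends only on the place in
$\omega$. Consider an active clock $x$ at an original edge. One possibility is
that its working value in $\rho$ is below $K$, and then the new guard fixes the
floor and the ceiling of $x$. The other is that the special rule has stopped the
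wraps, and then the offset is $C+1$. In both cases $x$ compares with
$0,\dots,C$ as it does in $\rho$.

Now consider a difference $x-y$ of active clocks. If neither has been reset, the
floor and the ceiling of $x-y$ are fixed by $\gamma$. Otherwise look at the
latest earlier edge of $\pi_1$ that resets one of them. If it resets both, the
difference is 0. If not, the difference is, up to sign, the value of the other
clock at that edge. That clock is active there, so the preceding paragraph
applies. Thus every atomic constraint of $\pi_1$ has the same truth value as in
$\rho$. We have a run of $\pi_1$ with the same observation, which therefore lies
in $R$.
\qed
\end{proof}

\begin{theorem}\label{minimize}
Given $h\in\N$ and a formula over $(\D,\Z,+,<)$ defining a set $R$ of
observations, it is decidable whether $R$ is the clock relation of a timed
automaton with $h$ hidden clocks. If $R$ is the clock relation of some timed
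automaton, then one with the least number of hidden clocks can be constructed.
\end{theorem}
\begin{proof}
By Theorem \ref{decide}, we either answer no or obtain a timed automaton for
$R$, and with it $\theta$ and $K$. For each $K$-shape $\sigma$, consider the
words in $\U\otimes\Sch_\sigma$ whose first projection is a safe code. They form
an effectively regular set, by Lemma \ref{safe}. Associate with such a word the
pair $(n,b)$, where $n$ is the output of $\Sch_\sigma$ and $b$ is the cost of
the code. This pair is a linear function of the letter counts of the word. By
Parikh's theorem \cite{P66}, the set $Q_\sigma$ of these pairs is effectively
semilinear.

The constants of $\U$ are at most $K$, so each $[\omega]$ is $K$-invariant by
Lemma \ref{invariance}. Hence a triple with shape $\sigma$ and gap vector $n$
lies in $[\omega]$ for a safe $\omega$ of cost $b$ iff $(n,b)\in Q_\sigma$. The
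condition of Lemma \ref{cost} is therefore the Presburger sentence
$$\exists B\ \bigwedge_\sigma\ \forall n\in R_\sigma\ \exists b\le B\ \
(n,b)\in Q_\sigma .$$
If it is true, we find $B$ and use the construction of Lemma \ref{cost}. To
minimize, try $h=0,1,\dots,2k+2$.
\qed
\end{proof}

The case $h=0$ recognizes the relations of timed automata all of whose clocks
are observed. Since the clock relation of a PTA is effectively definable
(\cite{D03}, or Theorem \ref{char}), we also obtain the following.

\begin{corollary}
Given a PTA, possibly with reversal-bounded counters, one can decide whether it
is equivalent to a timed automaton, and if so construct an equivalent timed
automaton with the fewest hidden clocks.
\end{corollary}

\section{Clock Minimization for Pushdown Timed Automata}\label{minpta}

A PTA that is short of one clock may have to choose which phase to forget. We
arrange that a correct choice amounts to a context-free separation of two
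semilinear sets. The next lemma is a separation form of Cadilhac's theorem
\cite{C26}.

\begin{lemma}\label{separation}
From a polynomial $P$ with integer coefficients, one can compute $d$, sets
$L,S_1,S_2\subseteq\N^d$, and pushdown automata for $\N^d\setminus L$, $S_1$ and
$S_2$, such that $P$ has a rational zero iff $L\subseteq G\subseteq S_1\cap S_2$
for some context-free set $G$.
\end{lemma}
\begin{proof}
By introducing variables for subterms and copies of variables, rewrite $P=0$ as
a system of equations $\lambda_i=a$, $\lambda_i+\lambda_j=\lambda_l$ and
$\lambda_i\lambda_j=\lambda_l$, where $a\in\Z$ and $i,j,l$ are distinct.

A \emph{block} consists of three consecutive coordinates $n,n',n''$. It has the
two linear forms $\alpha=n-n''$ and $\beta=n'-n''$. Take one block, with forms
$\alpha_i,\beta_i$, for each $\lambda_i$. Define conditions $O_1,\dots,O_r$,
called \emph{obstacles}, as follows:
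$$
\begin{array}{l@{\qquad}l}
\alpha_i=0\land\beta_i\ne0 & \text{for each variable }\lambda_i,\\
\beta_i\ne a\alpha_i & \text{for }\lambda_i=a,\\
\alpha_i=\alpha_j=\alpha_l\land\beta_i+\beta_j\ne\beta_l
 & \text{for }\lambda_i+\lambda_j=\lambda_l,\\
\alpha_l=\alpha_i\land\alpha_j=\beta_i\land\beta_j\ne\beta_l
 & \text{for }\lambda_i\lambda_j=\lambda_l.
\end{array}
$$
Let each pair $(\alpha_i,\beta_i)$ range independently over a line through the
origin of $\Q^2$. The product of these lines avoids all the obstacles iff the
lines have the form $\beta_i=\lambda_i\alpha_i$ for a solution $\lambda$ of the
system.

Append one more block, with forms $\alpha'_j,\beta'_j$, for each obstacle $O_j$.
Let $L$ be the set on which the forms of all blocks vanish, and define
$$
S_1:\ \ \bigwedge_j\alpha_j'=0\ \lor\ \bigvee_j(\alpha'_j\ne0\land\neg O_j),
\qquad\quad
S_2:\ \ \bigvee_j\alpha'_j\ne0\ \lor\ \bigwedge_j\beta'_j=0 .
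$$
A stack used as a counter can check one linear equation or its negation, and it
can check such conditions one after another on disjoint intervals of
coordinates. This gives the three pushdown automata.

If $\lambda$ is a rational solution, define $G$ by $\beta_i=\lambda_i\alpha_i$
for all $i$ and $\beta'_j=0$ for all $j$. There is one equation for each block,
so $G$ is context-free. Clearly $L\subseteq G\subseteq S_1\cap S_2$.

Conversely, let $G$ be context-free with $L\subseteq G\subseteq S_1\cap S_2$.
Write it as a finite union of stratified linear sets
$\{c+A\mu:\mu\in\N^q\}$, where the columns of $A$ are the periods. For each of
them, the condition $c+A\mu\in L$ is a linear system in $\mu$. Its solutions in
$\N^q$ are the sums of an element of a finite set $F$ and an $\N$-combination of
a finite set $H$ of nonnegative solutions of the homogeneous system. Finitely
many affine subspaces of smaller dimension cannot cover $L$. So, for one of the
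linear sets, $F\ne\emptyset$ and $AH$ spans the same rational space as $L$. Fix
this set, let $\mu^*$ be the sum of $H$, and let $V\subseteq\Q^d$ be the span of
the periods in the support of $\mu^*$. Then $L\subseteq V$.

Every $x\in V$ satisfies the formulas for $S_1$ and $S_2$. Indeed, $Nx=A\nu$ for
some integer $N\ge1$ and some integer vector $\nu$ supported within the support
of $\mu^*$. Take $\mu_0\in F$ and an integer $M\ge0$ with $M\mu^*+\nu\ge0$. Then
$c+A(\mu_0+M\mu^*)$ lies in $L$, and adding $Nx$ to it gives a point of $G$. The
forms at this point are $N$ times the forms at $x$, and the formulas are
homogeneous.

Next, $V$ contains, for each block, a vector supported on the block with
$(\alpha,\beta)\ne(0,0)$. To see this, join two coordinates when they form the
support of one of the periods spanning $V$. The quotient $\Q^d/V$ is a direct
sum over the connected components, and each summand has dimension at most 1. The
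images of the three unit vectors of a block each lie in a summand, and they add
up to 0 because $L\subseteq V$. No summand can contain exactly one nonzero
image, so all the nonzero images lie in a single summand. Hence the vectors of
$V$ supported on the block form a space of dimension at least 2, which proves
the claim.

Choose such a vector for each block. In the block of $O_j$ it has
$\alpha'_j\ne0$, since otherwise it would violate the formula for $S_2$. The
vectors chosen for the variables determine lines in $\Q^2$. If the product of
these lines met $O_j$, then adding the vector of the block of $O_j$ would give a
point of $V$ that violates the formula for $S_1$. So the product avoids all
obstacles, and its slopes are a rational solution.
\qed
\end{proof}

\begin{theorem}\label{hard}
From a polynomial $P$ with integer coefficients, one can construct a PTA with
one hidden clock that is equivalent to a PTA without hidden clocks iff $P$ has a
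rational zero.
\end{theorem}
\begin{proof}
Take $L,S_1,S_2\subseteq\N^d$ from Lemma \ref{separation}. The observed clocks
are $p,q,q'$ and $z_1,\dots,z_d$. Let $R$ consist of the following observations.
The initial values lie in $(0,1)$, with
$$c(p)<c(q)<c(q')<c(z_1)<\dots<c(z_d).$$
All clocks are reset, and for some $n\in\N^d$,
$$c(p)<e(p)<c(z_1),\qquad e(q)=e(q')=1+c(p),$$
$$e(z_j)=1+c(z_j)+n_1+\dots+n_j,\qquad T=e(z_d).$$
The vector $n$ is restricted according to the position of $e(p)$:
$$
\begin{array}{l@{\qquad}l}
e(p)<c(q): & n\in S_1,\\
e(p)=c(q): & n\in S_2,\\
c(q)<e(p)<c(q'): & \text{no restriction (the \emph{middle case}),}\\
e(p)\ge c(q'): & n\notin L.
\end{array}
$$

Consider the following procedure, which uses some clock $y$ to carry $c(p)$.
Test the initial values. Reset $y$ when $p=1$. Reset $p$ at some time with $y>0$
and $z_1<1$. Reset each $z_j$ when it reaches 1, and then reset $q$ and $q'$
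when $y=1$. Afterwards proceed in rounds. A round resets, in increasing order of
$j$, each $z_j$ that is not yet retired, under the guard $z_j=1$. Whenever the
clock just reset is the unretired one of least index $j$, either retire it or
output $a_j$. Stop when $z_d$ is retired. The output is the vector $n$ of the
observation, and it can be fed to a pushdown automaton. Any final
$\varepsilon$-edges are taken under the guard $z_d=0$.

If $y$ is a hidden clock, then the edge that resets $p$ can compare both $q$ and
$q'$ with 1. It thus learns which of the four cases holds, and starts the
corresponding pushdown automaton. This is a PTA with one hidden clock and clock
relation $R$.

Suppose that $L\subseteq G\subseteq S_1\cap S_2$ with $G$ context-free. Without
hidden clocks, a PTA can choose among the following four branches. The test is
made when $p$ is reset.
$$
\begin{array}{c@{\qquad}c@{\qquad}c}
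\text{carrier }y&\text{test}&\text{check on }n\\ \hline
q'&q<1&n\in S_1\\
q'&q=1&n\in S_2\\
q'&q>1&n\notin L\\
q&q'<1&n\in G
\end{array}
$$
Each branch produces only observations in $R$. The first three produce all of
$R$ except the middle case with $n\in L$, and the fourth covers that case.

Conversely, let $\A$ be a PTA without hidden clocks such that $\Rel(\A)=R$.
Restrict $\A$, by one bit of control and an extra guard, to the runs in which
the first reset of $q$ happens while $q<1$. Let $G$ be the set of $n$ that the
restricted PTA produces in the middle case. The middle case is a single
$1$-shape, and its gap vectors are $(0,1,n_1,\dots,n_d)$. So $G$ is context-free
by Lemma \ref{slices}.

Let $n\in G$, and take a run witnessing this. It resets $q$ before $c(q)$. By
Lemma \ref{blind}, we can raise $c(q)$ to $e(p)$, or to a number strictly
between $e(p)$ and $c(q')$, and keep the edges and their times. Both new
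observations lie in $R$. Hence $n\in S_1\cap S_2$.

Let $n\in L$, and take an accepting run of $\A$ in the middle case with this
$n$. By Lemma \ref{carrier}, some clock $x$ carries $c(p)$. It is not $p$,
because $c(p)<e(p)<1$. So $x$ is reset before $c(x)$, and Lemma \ref{blind} lets
us move $c(x)$ as long as the order of the crossing times is kept. If $x=z_j$, a
small change of $c(z_j)$ violates $\fr{e(z_j)}=c(z_j)$. If $x=q'$, lowering
$c(q')$ to $e(p)$ gives an observation in the fourth case with $n\in L$. Neither
observation lies in $R$. So $x=q$, and hence $n\in G$.

Thus $L\subseteq G\subseteq S_1\cap S_2$, and Lemma \ref{separation} completes
the proof.
\qed
\end{proof}

No algorithm decides whether an integer polynomial has a rational zero
\cite{O26}. Given this result, the least number of hidden clocks among the PTAs
equivalent to a given PTA is not computable.

\section{Conclusions and Future Work}\label{concl}

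Dang \cite{D03} observed that a decidable description of binary reachability
depends on the underlying untimed machine, and not on the density of the clocks.
Theorem \ref{char} makes this dependence exact. The clocks contribute one
invariance condition, which is the same for every discrete storage. The storage
contributes its behavior on the words $a_1^{n_1}\cdots a_m^{n_m}$, and nothing
else. Without storage, this leads to an algorithm that turns a formula into a
timed automaton with the fewest clocks, whenever an automaton exists. With a
stack, the corresponding questions are at least as hard as solving polynomial
equations in the rationals.

Our relations keep the elapsed time. The relations obtained by projecting it
away, as in the final theorem of \cite{D03}, are exactly the projections of
those characterized here. However, we have not shown that Theorems
\ref{decide}(1) and \ref{minimize} remain true when only a projection is given.
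We have also made no attempt to bound the complexity of the procedures. Finally,
for even $k$, the number of hidden clocks needed in the worst case lies between
$k/2$ (Example \ref{swap}) and $2k+2$ (Theorem \ref{char}), and its exact value
remains open.

\end{document}
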